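# The Memory Cost of Improving Greedy Neural Network Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy path-following quantization rounds the $N$ weights of a neuron in one pass over the columns of an $m\times N$ data matrix. On Gaussian data its relative error is $\sqrt{m/N}$, up to a logarithm. Lybrand and Saab asked whether a modestly more expensive extension can decay faster. We determine how much can be gained by any algorithm that makes $p$ passes and carries $S$ bits from one column to the next, whatever its running time. If $pS\le m^2/(2\log m)$, the relative error on a generic neuron is at least of order $\sqrt{m/(N\log(N/m))}$, and two greedy passes attain this rate. More generally, we give matching bounds for every weight vector. Beyond quadratic memory, accuracy improves root-exponentially: for relative error $N^{-\alpha}$ with $\alpha\ge1$, a budget $pS$ of order $\alpha^2m^2\log^2N$ is necessary and sufficient. The lower bounds are unconditional and allow $N$ to be exponential in $m$.

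**Keywords:** quantization, neural networks, discrepancy theory, streaming algorithms, memory lower bounds

## 1. Introduction

Post-training quantization replaces the weights of a network by letters from a small alphabet, while trying to preserve its action on a sample of data. Since networks are large, the quantizer itself has to be cheap. Greedy path-following quantization (GPFQ), introduced by Lybrand and Saab (2021), reads each column of the data matrix $X\in\mathbb R^{m\times N}$ once and remembers a single vector in $\mathbb R^m$. For standard Gaussian data, they proved that it turns a neuron $w$ into a ternary vector $q$ with $\|Xw-Xq\|_2\lesssim m\log N$.

Far better vectors $q$ usually exist. Moreover, GPFQ resembles a first order $\Sigma\Delta$ quantizer, and in $\Sigma\Delta$ quantization each additional state variable improves the polynomial rate of decay. Lybrand and Saab therefore asked whether some extension of their algorithm, at a modest additional cost, has a faster rate.

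We answer this question when cost is measured by the size of the state and the number of passes. Additional state vectors and passes gain only a factor $\sqrt{\log(N/m)}$, until the number of bits times the number of passes is nearly $m^2$.

### 1.1 Contributions

Let $D(w)$ be the Euclidean distance from $w$ to the ternary vectors.

- Theorem 2 shows that every $p$-pass, $S$-bit quantizer with $pS\le m^2/(2\log m)$ has error at least of order $\min\{\sqrt m\,D(w),\,m/\sqrt{\log(N/m)}\}$. It applies to every $w$, and it permits look-ahead, revised decisions and unlimited computation.
- Theorem 3 matches this bound for every $w$, using two passes, $O(m\log N)$ bits and $O(Nm)$ arithmetic operations.
- Theorem 4 finds the cost of faster decay. For weights separated from the alphabet, the least budget $pS$ that gives error $\delta\le1$ has order $m^2\log^2(m/\delta)$.

## 2. Notation

The letters $C,c$ denote positive universal constants, and $C_\varepsilon$ may depend on $\varepsilon$. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. Norms and distances are Euclidean unless marked, and logarithms are natural.

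The alphabet is $\mathcal A=\{-1,0,1\}$, and $\mathcal Q$ rounds to a nearest letter. Throughout, $w\in[-1,1]^N$ is fixed and $D(w)=\|w-\mathcal Q(w)\|$. The matrix $X$ is *standard Gaussian*, meaning that its entries are independent $\mathcal N(0,1)$ variables. Its columns are $X_1,\dots,X_N$. Subscripts such as $X_{\le t}$ and $z_{>t}$ select columns or coordinates. A *list* is a finite set, and "determined by" means "a measurable function of".

## 3. Background

Zhang, Zhou and Saab (2023) improved the Gaussian bound for GPFQ to $m\sqrt{\log N}$ and extended it to other alphabets and distributions.

The known obstructions to further improvement concern signs $\sigma\in\{-1,1\}^N$, which correspond to $w_t=1/2$ and $q\in\{0,1\}^N$. This is the symmetric binary perceptron. When $m=o(N)$, the best signs give $\|X\sigma\|_\infty\asymp\sqrt N2^{-N/m}$ (Turner, Meka and Rigollet, 2020). For large fixed $N/m$, Gamarnik, Kızıldağ, Perkins and Xu (2022, 2023) showed that online algorithms cannot go below order $\sqrt m$, and that noise-stable algorithms cannot go below order $\sqrt{m/\log(N/m)}$. Huang, Sellke and Sun (2026) characterized the threshold for Lipschitz algorithms in that regime. For polynomial-time algorithms, Vafa and Vaikuntanathan (2025) obtained nearly the same barrier at larger widths, assuming the hardness of lattice problems. Our bounds assume neither stability nor a complexity conjecture, and they also describe the cost of passing the barrier.

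For fixed $N/m$, Kızıldağ and Li (2026) reach Euclidean error of order $m/\sqrt{\log(N/m)}$ through a sequence of quadratic programs. They change a few signs whose columns are unusually well aligned with the residual. Our second pass uses the same mechanism. What Theorem 3 adds is that two greedy passes suffice, for general weights and widths.

Quadratic memory lower bounds are known for parity learning (Raz, 2016) and for finding approximate null vectors in one pass (Dagan, Kur and Shamir, 2019). The parity bound was extended to a constant number of passes by Lyu, Tal, Wu and Yang (2023), and to arbitrarily many by C. Zhang (2027). Those multi-pass proofs track the likelihood of a hidden parameter. Our problem has no hidden parameter and has exponentially many solutions.

We borrow two standard devices from this literature. One is the rectangle property of communication transcripts. The other is a union bound over memory states against many simultaneous rare events, which goes back to Borodin and Cook (1982). To our knowledge, the induction in Theorem 11 and the counting argument in Lemma 13 are new.

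## 4. Algorithms and Intuition

GPFQ starts from $u_0=0$ and iterates
$$
q_t=\operatorname*{arg\,min}_{a\in\mathcal A}\|u_{t-1}+(w_t-a)X_t\|,\qquad u_t=u_{t-1}+(w_t-q_t)X_t. \tag{1}
$$
We allow any state and any update rule.

**Definition 1.** Let $p,S\ge1$ be integers. A *$(p,S)$-quantizer* reads $X_1,\dots,X_N$ in order, $p$ times. Its state after column $t$ of pass $j$ is
$$
M_t^j=F_t^j(X_t,M_{t-1}^1,\dots,M_{t-1}^j)\in\{0,1\}^S,
$$
where $M_0^1$ is fixed and $M_0^{j+1}=M_N^j$. At column $t$ of the last pass it emits a vector $o_t\in\mathbb R^N$, supported on $\{1,\dots,t\}$ and determined by $(X_t,M_{t-1}^1,\dots,M_{t-1}^p)$. Its output is $q=\sum_to_t$, which must lie in $\mathcal A^N$. All maps are measurable and may depend on $w$ and on a random seed independent of $X$.

We abbreviate $(M_t^1,\dots,M_t^j)$ to $M_t^{\le j}$. Only information moved between columns is charged. Each column remembers the states it received earlier, so a provisional value of $q_t$ can be stored and revised for free. The vectors $o_t$ allow decisions to be delayed.

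The model thus covers finite-precision higher order recursions, look-ahead and beam search. It also covers cyclic coordinate descent and gradient methods on relaxations of $\|Xw-Xq\|^2$, which need $O(1)$ passes per iteration and carry $O(m)$ numbers.

**A two-pass algorithm.** Let $n=\lfloor N/2\rfloor$, and choose a unit vector $\theta\in\mathbb R^n$ with $w_{\le n}=\|w_{\le n}\|\theta$.

1. In the first pass, accumulate $g=X_{\le n}\theta$. Set $u_n=\|w_{\le n}\|g$ and run (1) for $t=n+1,\dots,N$.
2. Draw an independent $g'\sim\mathcal N(0,I_m)$ and set $v_0=u_N$. In the second pass, for $t=1,\dots,n$, compute
$$
\widetilde X_t=X_t+\theta_t(g'-g),\qquad q_t=\operatorname*{arg\,min}_{a\in\mathcal A}\|v_{t-1}-a\widetilde X_t\|,\qquad v_t=v_{t-1}-q_t\widetilde X_t. \tag{2}
$$

The second pass is GPFQ with zero weights, so it can wait for a well-aligned column at no cost. The correction in $\widetilde X_t$ makes its columns independent of $v_0$.

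**Why more passes do not help.** Write $z=w-q$ and view the partial sums $X_{\le t}z_{\le t}$ as a walk that must end near the origin. In its last pass, a successful quantizer knows its position on this walk up to a short list. It can therefore predict the displacement still to come.

Suppose that one pass earlier many walks were still possible. Their differences then contain many orthogonal combinations of future columns, all predicted accurately. This is too unlikely to be explained by the $2pS$ bits that cross a cut. So the position was already known, up to a list of the same size, one pass earlier. Repeating this leads back to the first pass, where the future columns are independent of everything known.

## 5. Main Results

Both lower bounds follow from Theorem 11, which is proved in Section 8.

**Theorem 2.** Suppose $2m\le N\le e^{m/4}$ and $pS\le m^2/(2\log m)$. For every $w\in[-1,1]^N$ and every $(p,S)$-quantizer, with probability at least $1-Ce^{-m/2}$,
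$$
\|Xw-Xq\|\gtrsim\min\left\{\sqrt m\,D(w),\ \frac m{\sqrt{\log(N/m)}}\right\}. \tag{3}
$$

*Proof.* We may assume $D(w)>0$. The hypotheses force $m\ge14$. Put $x=N/m$ and $k_0=m/(10\log x)$. We apply Theorem 11 with $H=m$ and $k=\max\{1,\lfloor k_0\rfloor\}\ge k_0/2$.

If $k=1$, then $k\log(4eN/k)=\log(4eN)\le m$. Otherwise, by monotonicity,
$$
k\log(4eN/k)\le k_0\log(40ex\log x)\le m,
$$
since $40e\log x\le x^9$ for $x\ge2$. Also $4k+1\le m$, so $2pS\log(4k+1)\le m^2$. Theorem 11 now gives (3), except with probability $5pNe^{-m}\le5m^2e^{-3m/4}$. ∎

**Theorem 3.** Suppose $Cm\le N\le e^{m/4}$. For every $w\in[-1,1]^N$ there is a $(2,O(m\log N))$-quantizer, using $O(Nm)$ arithmetic operations, such that with probability at least $0.9$,
$$
\|Xw-Xq\|\lesssim\min\left\{\sqrt m\,D(w),\ \frac m{\sqrt{\log(N/m)}}\right\}.
$$

*Proof.* If the first term is smaller, take $q=\mathcal Q(w)$. Then $\mathbb E\|Xw-Xq\|^2=mD(w)^2$, and Markov's inequality applies. Otherwise use the two-pass algorithm and Lemma 14. ∎

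A generic neuron has $D(w)\asymp\|w\|\asymp\sqrt N$, and so $\|Xw\|\asymp\sqrt{mN}$ with high probability. Whenever $p\ge2$, $S\ge Cm\log N$ and $pS\le m^2/(2\log m)$, its optimal relative error is therefore
$$
\frac{\|Xw-Xq\|}{\|Xw\|}\asymp\sqrt{\frac m{N\log(N/m)}}.
$$

For larger budgets we use the separation hypothesis of Lybrand and Saab.

**Theorem 4.** Suppose $\operatorname{dist}(w_t,\mathcal A)\ge\varepsilon>0$ for all $t$. Let $0<\delta\le1$ and $L=\log(m/\delta)$, and suppose $m\ge C_\varepsilon$ and $C_\varepsilon mL\le N\le e^{m/4}$.

(a) Every $(p,S)$-quantizer with $\mathbb P(\|Xw-Xq\|\le\delta)\ge1/2$ has $pS\gtrsim m^2L^2$.

(b) Some $(1,S)$-quantizer with $S\le C_\varepsilon m^2L^2$ has $\mathbb P(\|Xw-Xq\|\le\delta)\ge0.9$.

*Proof.* (a) Apply Theorem 11 with $k=1$ and $H=m+2\sqrt{pS}$. Its conditions hold, $D(w)^2\ge\varepsilon^2N\ge1/4$, and $5pNe^{-H}<1/2$. Hence
$$
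\delta>\sqrt{\frac m{4e}}\exp\left(-24-\frac{48\sqrt{pS}}m\right).
$$
It follows that $48\sqrt{pS}/m\ge L/2-26\ge L/4$ for large $m$.

(b) Take $n=O_\varepsilon(mL)$ from Lemma 15. Run (1) on the first $N-2n$ columns. After each step, round the coordinates of the state toward zero to multiples of $\delta/(10N\sqrt m)$. The resulting state $u$ is within $\delta/10$ of the true residual. By Lemma 10, $\|u\|\le101m$ except with probability $8e^{-2m}$.

Store the remaining $m\times2n$ matrix with entrywise precision $\delta/(40n\sqrt m)$. With probability at least $0.99$ its entries are bounded by $n$, and then $O_\varepsilon(m^2L^2)$ bits suffice. This rounding changes each candidate residual by at most $\delta/10$. Choose the last $2n$ letters by exhaustive search on the stored data. By Lemma 15, with conditional probability at least $0.95$ the true error is at most $\delta/2+3\delta/10$. ∎

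Relative error $N^{-\alpha}$ with $\alpha\ge1$ corresponds to $L\asymp\alpha\log N$. For fixed $\varepsilon$, and in the range of the theorem, the least budget that attains it is thus
$$
pS\asymp\alpha^2m^2\log^2N.
$$

**Remark 5.** The second pass improves on every causal rule. Suppose $\operatorname{dist}(w_t,\mathcal A)\ge\varepsilon$ and each $q_t$ is determined by $X_{\le t}$. As in Gamarnik et al. (2023), condition on $X_{\le N-m}$ and take a union bound over the last $m$ letters. Lemma 8(a) gives $\mathbb P(\|Xw-Xq\|\le\varepsilon m/10)\le2^{-m}$. By Lemma 10, GPFQ attains order $m$.

**Remark 6.** The results also settle the generalization error in Theorem 3 of Lybrand and Saab. There $X=U\Sigma V^T$, and the test point is $x=Vh$ with $h\sim\mathcal N(0,\sigma_z^2I_m)$. Given $X$ and $q$, the error $x^T(w-q)$ is Gaussian with standard deviation $\sigma_z\|V^T(w-q)\|$. By Lemma 8(b), this has order $\sigma_z\|Xw-Xq\|/\sqrt N$. For generic neurons and the budgets discussed after Theorem 3, the optimal order is therefore $\sigma_zm/\sqrt{N\log(N/m)}$.

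**Remark 7.** Take $w_t=1/2$ in Theorem 2. Signs computed under its hypotheses satisfy $\|X\sigma\|_\infty\gtrsim\sqrt{m/\log(N/m)}$ with high probability. The perceptron barrier for stable algorithms thus holds for all these memory-bounded algorithms, up to exponential width.

## 6. Future Work

Our bounds do not match for budgets between roughly $m^2/\log m$ and $m^2\log^2m$. The quantizer in Theorem 4(b) uses exhaustive search, so it establishes the memory requirement without being fast. We do not know whether its memory can be reduced in proportion to the number of passes. It would also be interesting to treat adaptive reading orders, non-Gaussian data and hidden layers.

## 7. Proofs: Supporting Lemmata

**Lemma 8.**

(a) If $G\sim\mathcal N(0,s^2I_m)$, then $\mathbb P(\|G-x\|\le r)\le\big(er^2/(s^2m)\big)^{m/2}$ for every $x$.

(b) If $n\ge16m$, the singular values of a standard Gaussian $m\times n$ matrix lie in $[\sqrt n/2,2\sqrt n]$ with probability at least $1-2e^{-cn}$.

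(c) A standard Gaussian vector in $\mathbb R^m$ has norm at most $2\sqrt m$ with probability at least $1-e^{-m/2}$. A uniform unit vector in $\mathbb R^n$ has $\ell_\infty$-norm at most $C\sqrt{\log(n)/n}$ with probability at least $1-1/n$.

(d) If $\zeta$ has independent centered coordinates, each confined to an interval of length one, then $\mathbb P(|\langle\zeta,v\rangle|>x)\le2e^{-2x^2/\|v\|^2}$.

For (a), multiply the maximal density $(2\pi s^2)^{-m/2}$ by the volume bound $(2\pi er^2/m)^{m/2}$. The other parts are standard; see Vershynin (2018). We also use the fact that, for $n,k\le N$, a Hamming ball of radius $k$ in $\mathcal A^n$ has at most $(2eN/k)^k$ points.

**Lemma 9.** Fix a deterministic $(p,S)$-quantizer, $1\le t<N$ and $j\le p$.

(a) $M_t^{\le j}$ is determined by $(X_{\le t},M_N^{<j})$, and $M_N^{\le j}$ is determined by $(X_{>t},M_t^{\le j})$.

(b) Let $\Pi$ be either $(M_t^{\le j},M_N^{<j})$ or $(M_t^{\le j},M_N^{\le j})$. Then $X_{\le t}$ and $X_{>t}$ are conditionally independent given $\Pi$.

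*Proof.* Unrolling Definition 1 gives maps with $M_t^i=f_i(X_{\le t},M_N^{<i})$ and $M_N^i=h_i(X_{>t},M_t^{\le i})$. This proves (a).

Substitute a proposed value $\pi$ of $\Pi$ into these equations. By induction along $M_t^1,M_N^1,M_t^2,\dots$, we have $\Pi=\pi$ exactly when all the substituted equations hold. Each involves only $X_{\le t}$ or only $X_{>t}$. So $\{\Pi=\pi\}$ is a product set, and conditioning on it preserves independence. ∎

The next lemma is an exponential drift estimate in the manner of Hajek (1982) and Lybrand and Saab.

**Lemma 10.** Let $A$ be a standard Gaussian $m\times n$ matrix, let $w\in[-1,1]^n$, and fix $u_0$ with $\|u_0\|^2\le4mn$. Suppose $u_t$ is determined by $A_{\le t}$ and
$$
\|u_t\|\le\min_{a\in\mathcal A}\|u_{t-1}+(w_t-a)A_t\|.
$$
Then $\mathbb P(\|u_n\|>101m)\le8e^{-2m}$.

*Proof.* Condition on $A_{<t}$ and write $\langle A_t,u_{t-1}\rangle=\|u_{t-1}\|\xi$ with $\xi\sim\mathcal N(0,1)$. The choice $a=\operatorname{sign}\xi$ gives
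$$
\|u_t\|^2-\|u_{t-1}\|^2\le4\|A_t\|^2-2\|u_{t-1}\|(|\xi|-w_t\xi).
$$
The quantity $|\xi|-w_t\xi$ is nonnegative, and it is at least $|\xi|$ on one half-line. Put $\lambda=1/(100m)$. By Cauchy–Schwarz,
$$
\mathbb E\left[e^{\lambda(\|u_t\|^2-\|u_{t-1}\|^2)}\,\middle|\,A_{<t}\right]\le\left(\mathbb Ee^{8\lambda\|A_t\|^2}\right)^{1/2}\left(\mathbb E_\xi e^{-4\lambda\|u_{t-1}\|\max(\xi,0)}\right)^{1/2}.
$$
The first expectation equals $(1-0.16/m)^{-m/2}\le1.1$. The second is at most $1$, and it is at most $\frac12+\frac1{4\sqrt{2\pi}}\le0.6$ when $\|u_{t-1}\|\ge100m$. Therefore
$$
\mathbb Ee^{\lambda\|u_t\|^2}\le0.82\,\mathbb Ee^{\lambda\|u_{t-1}\|^2}+1.1e^{100m}.
$$
Iterating gives $\mathbb Ee^{\lambda\|u_n\|^2}\le(0.82e^{0.04})^n+7e^{100m}\le8e^{100m}$. Markov's inequality finishes the proof. ∎

## 8. Proofs: Core Lemmata

We first prove the general lower bound. It rests on Lemma 12, which in turn rests on Lemma 13. Lemmas 14 and 15 supply the upper bounds.

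**Theorem 11.** Let $D(w)>0$. Suppose the integer $1\le k\le N$ and the real number $H$ satisfy
$$
k\log(4eN/k)\le H,\qquad 2pS\log(4k+1)\le H^2. \tag{4}
$$
Put $\kappa=\min\{D(w)^2,k/4\}$ and $r=\sqrt{\kappa m/e}\;e^{-24H/m}$. Then every $(p,S)$-quantizer satisfies
$$
\mathbb P(\|Xw-Xq\|\le r)\le5pNe^{-H}.
$$

*Proof.* By conditioning on the seed, we may assume that the quantizer is deterministic. Let $z=w-q$ and $G=\{\|Xz\|\le r\}$. For $1\le t<N$ we construct two families of lists, each list having at most $e^{3H}$ elements:

- for $1\le j\le p$, a list $\mathcal P_t^j$ of candidates for $z_{\le t}$, determined by $(X_{\le t},M_N^{<j})$;
- for $1\le j<p$, a list $\mathcal S_t^j$ of candidates for $z_{>t}$, determined by $(X_{>t},M_t^{\le j})$.

The list $\mathcal P_0^j$ consists of the empty vector. A list is *correct* if it contains the true prefix or suffix of $z$.

Each list comes from one application of Lemma 12. In every application, Lemma 9(b) gives the required conditional independence, and Lemma 9(a) shows that the new list depends only on the variables stated above.

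*Step 1: the lists $\mathcal P_t^p$.* Take $A=X_{\le t}$, $\omega=X_{>t}$ and $\Pi=(M_t^{\le p},M_N^{<p})$. Write $q=a+b$, where $a=\sum_{i\le t}o_i$ is determined by $(A,\Pi)$ and $b=\sum_{i>t}o_i$ is determined by $(\omega,\Pi)$. Since $a_{>t}=0$, the suffix $z_{>t}$ is also determined by $(\omega,\Pi)$. For $0\le\tau<t$,
$$
X_{(\tau,t]}z_{(\tau,t]}=Xz-X_{\le\tau}z_{\le\tau}-X_{>t}z_{>t}. \tag{5}
$$
Apply Lemma 12 to $z_{\le t}$ with
$$
R_\tau=-X_{\le\tau}(w-a)_{\le\tau},\qquad L_\tau=\{X_{\le\tau}b_{\le\tau}-X_{>t}z_{>t}\}.
$$
By (5), the event $F$ of that lemma contains $G$. We obtain a list $\mathcal P_t^p$ that is correct on $G$, outside an event of probability at most $2e^{-H}$.

*Step 2: from $\mathcal P^{j+1}$ to $\mathcal S^j$.* Take $A=X_{>t}$, $\omega=X_{\le t}$ and $\Pi=(M_t^{\le j},M_N^{\le j})$. Keeping the original column indices, apply Lemma 12 to $z_{>t}$ with $R_\tau=0$ and
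$$
L_\tau=\{-X_{\le\tau}x:\ x\in\mathcal P_\tau^{j+1}\},\qquad t\le\tau<N.
$$
This list is determined by $(X_{(t,\tau]},\Pi,\omega)$, as the lemma requires. Since $X_{>\tau}z_{>\tau}=Xz-X_{\le\tau}z_{\le\tau}$, the event $F$ holds whenever $G$ holds and all the $\mathcal P_\tau^{j+1}$ are correct. In that case the resulting list $\mathcal S_t^j$ is correct, outside an event of probability at most $2e^{-H}$.

*Step 3: from $\mathcal P^{j+1}$ and $\mathcal S^j$ to $\mathcal P^j$.* Take $A=X_{\le t}$, $\omega=X_{>t}$ and $\Pi=(M_t^{\le j},M_N^{<j})$. Apply Lemma 12 to $z_{\le t}$ with $R_\tau=0$ and
$$
L_\tau=\{-X_{\le\tau}x-X_{>t}y:\ x\in\mathcal P_\tau^{j+1},\ y\in\mathcal S_t^j\},\qquad0\le\tau<t.
$$
This list has at most $e^{6H}$ elements. It involves $M_N^j$, which is not part of $\Pi$. However, $M_N^j$ is determined by $(\omega,\Pi)$, so $L_\tau$ is determined by $(X_{\le\tau},\Pi,\omega)$.

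By (5), the event $F$ holds whenever $G$ holds and the lists used are correct. In that case the resulting list $\mathcal P_t^j$ is correct, outside an event of probability at most $2e^{-H}$. It is determined by $(A,\Pi)$, so the dependence on $M_N^j$ has been removed.

*Step 4: the first pass.* Perform Steps 2 and 3 for $j=p-1,\dots,1$ and all $t$. Lemma 12 is used at most $2pN$ times in total. Hence
$$
\mathbb P(G)\le4pNe^{-H}+\mathbb P(G\text{ holds and every }\mathcal P_\tau^1\text{ is correct}). \tag{6}
$$
Each $\mathcal P_\tau^1$ is determined by $X_{\le\tau}$ alone.

Let $\mathcal Y_\tau$ be the fixed set of vectors $w_{>\tau}-q'$ of squared norm at least $\kappa$, where $q'$ is ternary and differs from $\mathcal Q(w_{>\tau})$ in at most $k$ places. By (4), $|\mathcal Y_\tau|\le e^H$.

Since $\|z\|^2\ge D(w)^2\ge\kappa$, there is a largest $\tau<N$ with $\|z_{>\tau}\|^2\ge\kappa$. For this $\tau$ we have $\|z_{>\tau+1}\|^2<k/4$. Every index with $q_i\ne\mathcal Q(w_i)$ has $|z_i|\ge1/2$, so fewer than $k$ such indices exceed $\tau+1$. Thus $z_{>\tau}\in\mathcal Y_\tau$.

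The last event in (6) therefore implies that $\|X_{\le\tau}x+X_{>\tau}y\|\le r$ for some $\tau$, some $x\in\mathcal P_\tau^1$ and some $y\in\mathcal Y_\tau$. For fixed $\tau$ and $y$, the vector $X_{>\tau}y\sim\mathcal N(0,\|y\|^2I_m)$ is independent of $X_{\le\tau}$. By Lemma 8(a), the event has probability at most
$$
Ne^{3H}e^H\left(\frac{er^2}{\kappa m}\right)^{m/2}=Ne^{-20H}.
$$
Substituting in (6) proves the theorem. ∎

In the next two lemmas, $k$, $H$ and $r$ are as in Theorem 11. The matrix $A$ is standard Gaussian of size $m\times n$ with $n\le N$, and $\mathcal T$ is a fixed translate of $\mathcal A^n$.

**Lemma 12.** Let $\Pi$ take at most $2^{2pS}$ values, and let $\omega$ be conditionally independent of $A$ given $\Pi$. Let $z\in\mathcal T$ be determined by $(A,\Pi,\omega)$. For $0\le\tau<n$, suppose that

- $R_\tau\in\mathbb R^m$ is determined by $(A,\Pi)$;
- $L_\tau\subset\mathbb R^m$ is a list of size at most $e^{6H}$, determined by $(A_{\le\tau},\Pi,\omega)$.

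Define
$$
F=\{\operatorname{dist}(A_{>\tau}z_{>\tau}-R_\tau,\,L_\tau)\le r\ \text{ for all }0\le\tau<n\}.
$$
Then there is a list $\mathcal Z$ of size at most $e^{3H}$, determined by $(A,\Pi)$, with $\mathbb P(F\cap\{z\notin\mathcal Z\})\le2e^{-H}$.

*Proof.* Let $K=\lfloor e^{4H}\rfloor$, so that $e^{4H}\le K+1\le e^{5H}$. For each value $\pi$ of positive probability, draw $\omega^0(\pi),\dots,\omega^K(\pi)$ independently from the law of $\omega$ given $\Pi=\pi$. Take this whole array independent of $(A,\Pi)$. By conditional independence, each triple $(A,\Pi,\omega^i(\Pi))$ has the law of $(A,\Pi,\omega)$.

Let $z^i$ be the value of $z$ for the $i$th triple, and call $i$ *good* if $F$ holds for that triple. Put
$$
\mathcal Z^+=\{z^i:\ 0\le i\le K,\ i\text{ good}\}.
$$
For each fixed $\pi$ define
$$
\Lambda_\tau^\pi=\bigcup_{i,i'}\Big(L_\tau(A_{\le\tau},\pi,\omega^i(\pi))-L_\tau(A_{\le\tau},\pi,\omega^{i'}(\pi))\Big),
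$$
where the minus sign denotes the set of differences. Given the array, this is a list of at most $e^{22H}$ points determined by $A_{\le\tau}$, and $A$ is still standard Gaussian. So Lemma 13 applies for each $\pi$, without conditioning on $\Pi$. By a union bound, its conclusion holds for all $\pi$ at once, except with probability $2^{2pS}e^{-2pS-H}\le e^{-H}$.

The offsets $R_\tau$ are the same for all $i$ and cancel in differences. Hence $\mathcal Z^+$ is predictable for the lists $\Lambda_\tau^\Pi$, and
$$
\mathbb P(|\mathcal Z^+|>e^{3H})\le e^{-H}. \tag{7}
$$

Call a good index *isolated* if no other good index gives the same vector. There are at most $|\mathcal Z^+|$ isolated indices, and the indices are exchangeable. Therefore
$$
\mathbb P(0\text{ is isolated and }|\mathcal Z^+|\le e^{3H})\le\frac{e^{3H}}{K+1}\le e^{-H}. \tag{8}
$$

Let $\mathcal Z=\{z^i:1\le i\le K,\ i\text{ good}\}$ if this set has at most $e^{3H}$ elements, and let $\mathcal Z$ be empty otherwise. By (7) and (8), the probability that $0$ is good and $z^0\notin\mathcal Z$ is at most $2e^{-H}$. The entries of the array with $i\ge1$ are independent of the zeroth triple. By averaging, we can fix their values so that this bound persists. Then $\mathcal Z$ is determined by $(A,\Pi)$. ∎

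**Lemma 13.** For $0\le\tau<n$, let $\Lambda_\tau\subset\mathbb R^m$ be a list of size at most $e^{22H}$ determined by $A_{\le\tau}$. Call $\mathcal Z\subset\mathcal T$ *predictable* if
$$
\operatorname{dist}\big(A_{>\tau}(z-z')_{>\tau},\,\Lambda_\tau\big)\le2r\qquad\text{for all }z,z'\in\mathcal Z\text{ and }0\le\tau<n.
$$
With probability at least $1-e^{-2pS-H}$, every predictable set has at most $e^{3H}$ elements.

*Proof.* Let $\mathcal D$ be the set of vectors in $\{0,\pm1,\pm2\}^n$ with exactly $k$ nonzero entries. By (4), $|\mathcal D|\le(4eN/k)^k\le e^H$. For $d\in\mathcal D$ put $\tau(d)=\min\operatorname{supp}(d)-1$, and call $d$ *special* if $\operatorname{dist}(Ad,\Lambda_{\tau(d)})\le2r$. Let $\ell=\lceil2pS/H\rceil+1$.

*There are few orthogonal special vectors.* Fix pairwise orthogonal $d^1,\dots,d^\ell\in\mathcal D$, ordered so that $\tau(d^1)\le\dots\le\tau(d^\ell)$. The vector $d^i$ is orthogonal to its predecessors and to the first $\tau(d^i)$ coordinate vectors. So $Ad^i$ is independent of
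$$
\big(A_{\le\tau(d^i)},\,Ad^1,\dots,Ad^{i-1}\big).
$$
These variables determine $\Lambda_{\tau(d^i)}$, and they determine whether $d^1,\dots,d^{i-1}$ are special. Since $\|d^i\|^2\ge k\ge4\kappa$, Lemma 8(a) bounds the conditional probability that $d^i$ is special by
$$
e^{22H}\left(\frac{4er^2}{km}\right)^{m/2}\le e^{-2H}.
$$
Multiply these bounds and sum over at most $e^{\ell H}$ tuples. The probability that some $\ell$ special vectors are pairwise orthogonal is at most $e^{-\ell H}\le e^{-2pS-H}$. Assume from now on that there are no such vectors.

*Extracting orthogonal vectors from a predictable set.* Start with a predictable set $\mathcal Z$. Repeat the following step as long as the current set contains two vectors that differ in at least $k$ places.

For each such pair, form a vector in $\mathcal D$ by keeping only the last $k$ nonzero entries of their difference. Among these vectors choose one, $d$, with $\tau(d)$ as large as possible. If it comes from $z,z'$, then $Ad=A_{>\tau(d)}(z-z')_{>\tau(d)}$, so $d$ is special. The functional $\langle\cdot,d\rangle$ takes at most $4k+1$ values on $\mathcal T$. Replace the current set by its largest subset on which this functional is constant.

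Suppose $\tilde d$ is chosen at a later step, from a pair $\tilde z,\tilde z'$. The set has only shrunk, so $\tau(\tilde d)\le\tau(d)$. Hence $\tilde d$ agrees with $\tilde z-\tilde z'$ on the whole support of $d$, and
$$
\langle\tilde d,d\rangle=\langle\tilde z-\tilde z',d\rangle=0.
$$
The chosen vectors are thus special and pairwise orthogonal, so there are at most $\ell-1$ steps.

The final set lies in a Hamming ball of radius $k$ and has at most $e^H$ elements. Using (4) and $\log(4k+1)\le k\log(4e)\le H$, we conclude that
$$
\log|\mathcal Z|\le H+\left(\frac{2pS}H+1\right)\log(4k+1)\le3H.\qquad∎
$$

**Lemma 14.** If $Cm\le N\le e^{m/4}$, the two-pass algorithm of Section 4 can be run with $S=O(m\log N)$, so that $\|Xw-Xq\|\lesssim m/\sqrt{\log(N/m)}$ with probability at least $0.9$.

*Proof.* Taking $C$ large makes both $m$ and $N/m$ large. We first work in exact arithmetic.

By Lemma 8(c), with probability at least $0.99$ both $g$ and $g'$ have norm at most $2\sqrt m$. Then $\|u_n\|^2\le4mn$, and Lemma 10 gives $\|v_0\|\le101m$ except with probability $8e^{-2m}$. The matrix
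$$
\widetilde X=X_{\le n}(I-\theta\theta^T)+g'\theta^T
$$
is standard Gaussian. It is independent of $(g,X_{>n})$, and hence of $v_0$.

Put $\gamma=\sqrt{\log(n/m)}\in[1,\sqrt m]$. The norm $\|v_t\|$ never increases, because $0\in\mathcal A$. Suppose $\|v_{t-1}\|\ge4m/\gamma$, and decompose $\widetilde X_t$ into its coordinate $\xi$ along $v_{t-1}$ and an orthogonal part $Y$. The event
$$
\gamma\le|\xi|\le2\gamma,\qquad\|Y\|^2\le2m
$$
has conditional probability at least $\beta=c\gamma^{-1}e^{-\gamma^2/2}$. On this event $\|\widetilde X_t\|^2\le6m$ and $2|\langle\widetilde X_t,v_{t-1}\rangle|\ge8m$, so the squared norm drops by at least $2m$. Summing the expected drops, for any fixed $v_0$ with $\|v_0\|\le101m$, gives
$$
2m\beta n\,\mathbb P(\|v_n\|\ge4m/\gamma)\le(101m)^2.
$$
Since $n=me^{\gamma^2}$, this probability is $O(\gamma e^{-\gamma^2/2})$, which is at most $0.01$ for large $N/m$.

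Given $v_0$ and $\widetilde X_{<t}$, the letter $q_t$ is almost surely an odd function of $\widetilde X_t$. Thus $q_1,\dots,q_n$ are martingale differences and $\mathbb E\langle\theta,q_{\le n}\rangle^2\le1$. So $|\langle\theta,q_{\le n}\rangle|\le10$ with probability at least $0.99$. Finally, (1) and (2) give
$$
Xw-Xq=v_n+\langle\theta,q_{\le n}\rangle(g'-g). \tag{9}
$$
With probability at least $0.95$, this has norm at most $4m/\gamma+40\sqrt m\lesssim m/\gamma$.

It remains to use finitely many bits. Let $[\cdot]$ round each coordinate toward zero to a multiple of $N^{-2}$. Accumulating $g$ with precision $N^{-6}$ yields $[g]$ correctly, unless a coordinate of $g$ is within $N^{-5}$ of a multiple of $N^{-2}$. This has probability $O(1/N)$.

Use $[g]$ in place of $g$, and apply $[\cdot]$ to each $u_t$ and $v_t$ when it is formed. Rounding toward zero does not increase norms, so both drift estimates remain valid. The vector $v_0$ is still determined by $(g,X_{>n})$. Given these variables, $\widetilde X\theta=g'+g-[g]$, so $\widetilde X$ is within total variation distance $\|g-[g]\|\le1/N$ of a standard Gaussian matrix. Identity (9), with $[g]$ for $g$, acquires an error of norm at most $1$.

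Except with probability $O(1/N)$, all entries of $X$ and $g'$ are at most $N$ in magnitude. The carried coordinates are then bounded by a fixed power of $N$, and $O(m\log N)$ bits suffice. ∎

The last lemma is a second moment argument of the kind used by Turner, Meka and Rigollet (2020). A preliminary centering step handles the residual $u$.

**Lemma 15.** Let $0<\delta\le1$, $m\ge C_\varepsilon$ and $n=\lceil C_\varepsilon m\log(m/\delta)\rceil$, with $C_\varepsilon$ sufficiently large. Fix $u\in\mathbb R^m$ with $\|u\|\le101m$, and $w\in[-1,1]^{2n}$ with $\operatorname{dist}(w_t,\mathcal A)\ge\varepsilon$ for all $t$. If $B$ is a standard Gaussian $m\times2n$ matrix, then with probability at least $0.95$ some $q\in\mathcal A^{2n}$ satisfies $\|u+B(w-q)\|\le\delta/2$.

*Proof.* Split $B=[B_1\ B_2]$ and $w=(w^1,w^2)$ into halves. Let $x=B_1^T(B_1B_1^T)^{-1}u$, whose law is rotation invariant. By Lemma 8(b,c), with probability at least $0.99$,
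$$
\|B_1\|_{\mathrm{op}}\le2\sqrt n,\qquad\|x\|_\infty\le\frac{Cm\sqrt{\log n}}n\le\varepsilon.
$$
Fix such a $B_1$. Then $w^1+x\in[-1,1]^n$.

Round each coordinate of $w^1+x$ and $w^2$ independently and without bias to a neighboring letter, obtaining $q^1$ and $q^2$. Put
$$
y=u+B_1(w^1-q^1)=B_1(w^1+x-q^1),\qquad\zeta=w^2-q^2.
$$
The residual is $y+B_2\zeta$. We have $\mathbb E\|y\|^2\le mn$ and $\varepsilon^2n\le\|\zeta\|^2\le n$. Let $\chi$ be the indicator of $\|y\|\le4\sqrt{mn}$, so that $\mathbb E\chi\ge15/16$.

Write $\phi_s$ for the density of $\mathcal N(0,s^2I_m)$. With $\eta=\delta/n$ and $s^2=\|\zeta\|^2+\eta^2$, define the following function of $B_2$:
$$
Z=\mathbb E_{y,\zeta}\left[\chi\,\frac{\phi_\eta(y+B_2\zeta)}{\phi_s(y)}\right].
$$
Gaussian convolution gives $\mathbb EZ=\mathbb E\chi$.

Let primes denote an independent copy of the rounding. Put $\rho=\langle\zeta,\zeta'\rangle/(ss')$, $a=y/s$ and $a'=y'/s'$. The bivariate Gaussian density gives $\mathbb EZ^2=\mathbb E[\chi\chi'J]$, where
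$$
J=(1-\rho^2)^{-m/2}\exp\left(\frac{2\rho\langle a,a'\rangle-\rho^2(\|a\|^2+\|a'\|^2)}{2(1-\rho^2)}\right)\le(1-\rho^2)^{-m/2}e^{|\rho\langle a,a'\rangle|}.
$$
The inequality uses $\|a\|^2+\|a'\|^2\ge2|\langle a,a'\rangle|$.

Let $\Theta=\chi\chi'|\langle y,y'\rangle|/(\varepsilon^2n)$, which bounds $|\langle a,a'\rangle|$ when $\chi\chi'=1$. The variables $\rho$ and $\Theta$ are independent. Conditioning on the primed copy, Lemma 8(d) gives
$$
\mathbb P(|\rho|>t)\le2e^{-2\varepsilon^2nt^2},\qquad\mathbb P(\Theta>t)\le2e^{-\varepsilon^4t^2/(32m)}. \tag{10}
$$
Moreover, $1-\rho^2\ge\eta^2/s^2\ge\delta^2/(2n^3)$ and $\Theta\le16m/\varepsilon^2$. Hence $\chi\chi'J\le e^\Gamma$, where, for large $C_\varepsilon$,
$$
\Gamma=\frac m2\log\frac{2n^3}{\delta^2}+\frac{16m}{\varepsilon^2}\le\frac{\varepsilon^2n}4.
$$
By (10), the event $|\rho|>1/2$ contributes at most $2e^{-\varepsilon^2n/4}$ to $\mathbb EZ^2$.

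If $|\rho|\le1/2$ and $\chi\chi'=1$, then with $\nu=\sqrt{mn}$,
$$
J\le e^{m\rho^2+|\rho|\Theta}\le e^{2\nu\rho^2}e^{\Theta^2/\nu}.
$$
The last two factors are independent and at least one. Integrating (10) shows that each has mean $1+O_\varepsilon(\sqrt{m/n})$. Thus
$$
\operatorname{Var}Z=\mathbb E[\chi\chi'(J-1)]\le O_\varepsilon\big(\sqrt{m/n}\big)+2e^{-\varepsilon^2n/4}\le10^{-3}.
$$
By Chebyshev's inequality, $Z\ge1/2$ with probability at least $0.99$.

In that case some rounding has $\chi=1$ and $\phi_\eta(y+B_2\zeta)\ge\phi_s(y)/2$. Taking logarithms gives
$$
\|y+B_2\zeta\|^2\le2\eta^2(\Gamma+\log2)\le\eta^2n\le\delta^2/4.\qquad∎
$$
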